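\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\overline{#1}}

\title{When is instability a price war?\\ Long-run prices in Bertrand and Cournot games with CES demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oligopolists who follow their marginal profits may cycle or behave chaotically. We determine what such fluctuations do to long-run prices in a market with $n$ firms, identical constant marginal costs, CES demand, and market elasticity $\theta\ge1$ below the elasticity of substitution. Let $\varepsilon$ be the demand elasticity of a firm at the Bertrand equilibrium. We prove that along every bounded orbit of gradient price adjustment, whatever the speeds, the long-run Lerner index is at least
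\[
\frac1\varepsilon-\frac{\max\{0,\ \varepsilon-2-\sqrt{\theta\varepsilon}\}^2}{4\varepsilon\,(1+\sqrt{\theta\varepsilon})}.
\]
The bound is best possible for gradient rules with memory, and also for gradient rules with periodic coefficients. With a fixed consumer budget, the equilibrium profit is therefore a floor for all these rules exactly when $\varepsilon\le4$. For the memoryless rule, we do not determine the exact threshold, but we exhibit an attracting price war in a duopoly with close substitutes. Under quantity adjustment, the equilibrium profit is always a ceiling, and fluctuations benefit consumers. A firm-by-firm price bound is obtained for unequal costs under an explicit condition on the equilibrium elasticities. Finally, with a fixed budget, arbitrary costs, a price floor at cost, and small uniform noise, fast price adjustment approaches the monopoly profit from every initial state.
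\end{abstract}

\section{Introduction}

The static comparison between the oligopolies of Cournot and Bertrand is classical. Singh and Vives \cite{SV} showed that, in a linear duopoly with substitutes, firms charge more and earn more when they choose quantities than when they choose prices. Such comparisons presume that the market reaches its equilibrium. Puu \cite{Puu} found that a duopoly with an isoelastic demand may instead be chaotic, and a large literature has since located the stability boundaries of games played by boundedly rational firms.

One strand of this literature derives the demand from a CES utility and lets firms adjust in the direction of their marginal profits. Ahmed et al.\ \cite{AEP} simulated the price game, and Agliari et al.\ \cite{ANP} studied the quantity game. Li and Li \cite{LL} obtained exact local stability conditions for the price duopoly at the substitutability degrees $\alpha=1/2$ and $\alpha=1/3$. They concluded that closer substitutes tend to destabilize price competition, contrary to what \cite{ANP} found for quantity competition. They proposed a price war as the explanation and raised the question of what essentially separates the two dynamic games. However, local stability conditions cannot tell whether an unstable market is in a price war. For this, one needs to know what consumers pay along orbits that do not converge.

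Several authors have considered averages along such orbits. Matsumoto and Nonaka \cite{MN} and Huang \cite{Huang} gave quantity-setting models in which chaos is more profitable than equilibrium. Anufriev et al.\ \cite{AKT} studied gradient learning and its instability in a Bertrand game with linear demand. Cheung et al.\ \cite{CLP} proved that gradient dynamics are chaotic in the Cournot game with an isoelastic demand when the step size is large enough. In congestion games, Chotibut et al.\ \cite{CFMP} and Piliouras et al.\ \cite{PGLM} showed that large steps can make the average social cost much higher than its equilibrium value. Angelopoulos et al.\ \cite{AJT} developed the observation that gradient methods with constant steps make the average gradient vanish, a property they call gradient equilibrium. This property is our starting point. We combine it with inequalities that hold at every price vector, in the spirit of the smoothness arguments of Roughgarden \cite{Rough} and the duality arguments of Ahunbay and Bichler \cite{AB}. We know of no earlier sharp bound on the prices along all bounded orbits of a CES oligopoly.

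In this paper, a price war means that the average price paid in the long run is below the equilibrium price. We allow any number of firms, any substitutability degree, and any speeds. Our main result, Theorems \ref{thm:bound} and \ref{thm:sharp}, gives for identical costs the exact infimum of the long-run Lerner index over the bounded orbits of gradient rules with memory or with periodic coefficients. In the duopoly of \cite{LL} with identical costs, it implies that for $\alpha\le6/7$ every persistent bounded fluctuation \emph{raises} the average price and the industry profit and harms consumers. The same holds for every $\alpha$ if strictly dominated prices are avoided (Theorem \ref{thm:undom}). In the quantity game with identical costs, such fluctuations \emph{lower} the average price and the industry profit for every $\alpha$ (Theorem \ref{thm:cournot}). This is our answer to the question of how the two dynamic games differ.

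We also treat unequal costs under a condition on the equilibrium elasticities (Theorem \ref{thm:het}). For a fixed budget and arbitrary costs, we prove that fast adjustment with a floor at cost and small noise approaches the monopoly profit (Theorem \ref{thm:fast}). Unlike the algorithmic collusion reported by Calvano et al.\ \cite{CCDP}, this outcome involves no punishment strategies. One question is left open. For the memoryless duopoly, we prove that price wars are impossible if $\alpha\le 6/7$ and can be attracting if $\alpha$ is near $1$ (Proposition \ref{prop:war}), but we do not locate the degree at which they first appear.

Section 2 sets up the model. Sections 3 and 4 treat price and quantity competition. Sections 5 and 6 examine the substitutability degree and the adjustment speeds, and Section 7 concludes.

\section{Model}

There are $n\ge2$ firms. Firm $i$ sells the quantity $q_i$ at the price $p_i$ and has the marginal cost $c_i>0$. Let $0<\alpha<1$ be the substitutability degree, and put
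\[
\sigma=\frac1{1-\alpha},\qquad \beta=\sigma-1,\qquad
V=\Big(\sum_i q_i^\alpha\Big)^{1/\alpha},\qquad P=\Big(\sum_i p_i^{-\beta}\Big)^{-1/\beta}.
\]
Consumers maximize the surplus $CS=u(V)-\sum_ip_iq_i$, where $u'(V)=V^{-1/\theta}$ and $1\le\theta<\sigma$. Then $V=P^{-\theta}$, and the demands, the total revenue, and the market shares are
\[
q_i=P^{\sigma-\theta}p_i^{-\sigma},\qquad R=\sum_ip_iq_i=P^{1-\theta},\qquad s_i=\frac{p_iq_i}{R}=\Big(\frac P{p_i}\Big)^{\beta}.
\]
This is the sectoral demand of Atkeson and Burstein \cite{AtB}. If $\theta=1$, consumers spend the fixed budget $R=1$. The demand of \cite{AEP,LL} is the case $\theta=1$, $n=2$.

Write $\Pi_i=(p_i-c_i)q_i$, $\Pi=\sum_i\Pi_i$, $Q=\sum_iq_i$, and $x_i=c_i/p_i$. The own-price elasticity of firm $i$ is $e_i=e(s_i)$, where
\[
e(s)=\sigma-(\sigma-\theta)s=\theta+(\sigma-\theta)(1-s).
\]
Hence, the marginal profit $g_i=\partial\Pi_i/\partial p_i$ satisfies
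\begin{equation}\label{eq:g}
g_i=q_i\,[1-e_i(1-x_i)],\qquad c_ig_i=Rs_i\,[e_ix_i^2-(e_i-1)x_i].
\end{equation}

The first bracket is positive for $p_i\le c_i$ and decreasing in $p_i$ for $p_i>c_i$, so the Nash equilibria are the zeros of $g$. The equation $g_i=0$ reads $P=c_is_i^{1/\beta}e(s_i)/(e(s_i)-1)$, and its right-hand side increases continuously from $0$ with $s_i$. Thus $\sum_is_i=1$ determines exactly one equilibrium. We mark its values with a star.

The gradient adjustment of \cite{AEP,LL} is
\begin{equation}\tag{G}\label{G}
p_i(t+1)=p_i(t)+k_i\,g_i(p(t)),\qquad k_i>0.
\end{equation}
We also consider two classes of rules that contain \eqref{G}. In the first, firms remember finitely many past marginal profits:
\begin{equation}\tag{M}\label{M}
p_i(t+1)=p_i(t)+\sum_{\tau=0}^{T-1}k_{i\tau}\,g_i(p(t-\tau)),\qquad k_{i\tau}>0.
\end{equation}
In the second, the coefficients $d_i(t)\in\mathbb R$ and $k_i(t)>0$ are periodic, as with a calendar of promotions:
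\begin{equation}\tag{S}\label{S}
p_i(t)=d_i(t)+k_i(t)\,y_i(t),\qquad y_i(t+1)=y_i(t)+g_i(p(t)).
\end{equation}

\begin{definition}
An orbit is \emph{bounded} if its prices stay in a compact subset of $(0,\infty)^n$. Its \emph{long-run distributions} are the weak limit points of the uniform distributions on $p(0),\dots,p(N-1)$ as $N\to\infty$. For a compactly supported probability measure $\mu$ on $(0,\infty)^n$, we write $\av f=\int f\,d\mu$. We call $\mu$ \emph{balanced} if $\av{g_i}=0$ for all $i$, and \emph{fluctuating} if it is not the point mass at the equilibrium.
\end{definition}

For example, the long-run distribution of any nonconstant cycle is fluctuating. The next lemma is the telescoping argument behind gradient equilibrium \cite{AJT}.

\begin{lemma}\label{lem:bal}
Every long-run distribution of a bounded orbit of \eqref{G}, \eqref{M}, or \eqref{S} is balanced.
\end{lemma}

\begin{proof}
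Summing \eqref{M} gives $p_i(N)-p_i(0)=(\sum_\tau k_{i\tau})\sum_{t<N}g_i(p(t))+O(1)$. Under \eqref{S}, $y_i$ is bounded and $\sum_{t<N}g_i(p(t))=y_i(N)-y_i(0)$. In both cases these sums are bounded, and we divide by $N$.
\end{proof}

The \emph{long-run Lerner index} is $L=\av\Pi/\av R$. If $\theta=1$, it is just the average industry profit. By Lemma \ref{lem:bal}, a lower bound on $L$ for balanced distributions is a lower bound on $\liminf_N\sum_{t<N}\Pi(t)/\sum_{t<N}R(t)$ along every bounded orbit. The time averages need not converge.

Two elementary facts will be used repeatedly. The first is Chebyshev's sum inequality: if $a_i>a_j$ whenever $s_i>s_j$, then
\begin{equation}\label{eq:cheb}
\sum_i\Big(s_i-\frac1n\Big)a_i=\frac1n\sum_{i<j}(s_i-s_j)(a_i-a_j)\ge0,
\end{equation}
with equality only if all shares are equal. For the second, put $\nu=n^{1/\beta}$ and $\rho(Q)=(\nu Q)^{1-1/\theta}$. The power mean inequality gives
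\begin{equation}\label{eq:means}
V\le\nu Q,\qquad \nu P\le\frac1n\sum_ip_i,
\end{equation}
with equality exactly when all prices are equal. In that case, the common price is $\rho(Q)/Q$, which is strictly decreasing in $Q$. Since $R=V^{1-1/\theta}$ and $\rho$ is concave, we always have $\av R\le\rho(\av Q)$.

\section{Price Competition}

For a real parameter $D$, let $h_D(e)=(D+e)^2/(4e)$. Completing the square in \eqref{eq:g} and using $c_iq_i=Rs_ix_i$, we obtain
\begin{equation}\label{eq:square}
c_ig_i=(1+D)\,c_iq_i-Rs_i\,h_D(e_i)+Rs_ie_i\Big(x_i-\frac{D+e_i}{2e_i}\Big)^2.
\end{equation}
Moreover, for a reference share $s^\circ$ and $e^\circ=e(s^\circ)$, a direct calculation gives
\begin{equation}\label{eq:r}
s\,\big[h_D(e^\circ)-h_D(e(s))\big]=\frac{\sigma-\theta}{4e^\circ}\,(s-s^\circ)\,r(s),
\qquad r(s)=s\Big(e^\circ-\frac{D^2}{e(s)}\Big).
\end{equation}

\subsection{The special case of identical costs}

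Let $c_1=\dots=c_n=c$. The equilibrium elasticity is $\varepsilon=e(1/n)>\theta$, the equilibrium price is $p^*=c\varepsilon/(\varepsilon-1)$, and the equilibrium Lerner index is $1/\varepsilon$. The average price paid per unit is $\av R/\av Q=c/(1-L)$. We speak of a \emph{price war} if this price is below $p^*$, that is, if $L<1/\varepsilon$. Define
\[
L_{\min}=\frac1\varepsilon-\frac{\max\{0,\ \varepsilon-2-\sqrt{\theta\varepsilon}\}^2}{4\varepsilon\,(1+\sqrt{\theta\varepsilon})}.
\]

\begin{theorem}\label{thm:bound}
Let the costs be identical. Every balanced distribution satisfies $L\ge L_{\min}$. If
\begin{equation}\label{eq:cond}
\varepsilon\le2+\sqrt{\theta\varepsilon},
\end{equation}
then every fluctuating balanced distribution satisfies $L>1/\varepsilon$.
\end{theorem}

\begin{proof}
Take $D=\min\{\varepsilon-2,\sqrt{\theta\varepsilon}\}$ and $s^\circ=1/n$. Since $\varepsilon>1$, we have $D>-1$, and hence $D^2\le\theta\varepsilon$. Summing \eqref{eq:square} over the firms and applying \eqref{eq:r} yields
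\begin{equation}\label{eq:main}
c\sum_ig_i=(1+D)\,cQ-h_D(\varepsilon)R+\Delta,
\end{equation}
where
\[
\frac\Delta R=\sum_is_ie_i\Big(x_i-\frac{D+e_i}{2e_i}\Big)^2+\frac{\sigma-\theta}{4\varepsilon}\sum_i\Big(s_i-\frac1n\Big)r(s_i).
\]

The function $r$ need not be monotone, but it preserves the order of the shares in any one market. To see this, write
\[
r(s)=\frac{\varepsilon(\sigma-\theta)\,s(1-s)+(\theta\varepsilon-D^2)\,s}{e(s)}.
\]
If $s_i>s_j$, then $s_i(1-s_i)-s_j(1-s_j)=(s_i-s_j)(1-s_i-s_j)\ge0$. Thus the numerator, which is positive, is at least as large at $s_i$ as at $s_j$. The denominator is strictly smaller at $s_i$. Hence $r(s_i)>r(s_j)$, and \eqref{eq:cheb} shows that $\Delta\ge0$.

Next, note that
\[
1-\frac{h_D(\varepsilon)}{1+D}=\frac1\varepsilon-\frac{(\varepsilon-2-D)^2}{4\varepsilon(1+D)}=L_{\min}.
\]
Averaging \eqref{eq:main} over a balanced distribution therefore gives
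\begin{equation}\label{eq:gap}
L=1-\frac{c\av Q}{\av R}=L_{\min}+\frac{\av\Delta}{(1+D)\av R}\ \ge\ L_{\min}.
\end{equation}
Under \eqref{eq:cond}, we have $D=\varepsilon-2$ and $L_{\min}=1/\varepsilon$. In this case, $\Delta$ vanishes only if all shares are equal and $x_i=(\varepsilon-1)/\varepsilon$, that is, only at the equilibrium.
\end{proof}

When \eqref{eq:cond} holds, the equilibrium itself attains the bound. When it fails, the bound is approached by cycles in which the firms take turns holding a sale below cost and then charge a common high price.

\begin{theorem}\label{thm:sharp}
Let the costs be identical and suppose that \eqref{eq:cond} fails. For every $\ell>L_{\min}$, there is a periodic sequence of positive prices with $L<\ell$ that is an orbit of a rule \eqref{M} and an asymptotically stable orbit of a rule \eqref{S}. Consequently, in each of these two classes, bounded price wars exist if and only if $\varepsilon>2+\sqrt{\theta\varepsilon}$.
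\end{theorem}

\begin{proof}
\emph{Step 1: the cycle.} Now $D=\sqrt{\theta\varepsilon}$, so that $h_D(\theta)=h_D(\varepsilon)$. Put
\[
a=\frac{2\theta c}{D+\theta}<c,\qquad b_0=\frac{2\varepsilon c}{D+\varepsilon}.
\]
Let $A^i$ be the price vector in which firm $i$ charges $a$ and all others charge a large price $H$. Let $B(b)=(b,\dots,b)$. Denote
\[
\gamma=g_i(A^i),\qquad \delta=g_j(A^i)\quad(j\ne i),\qquad \lambda(b)=-g_i(B(b)).
\]

As $H\to\infty$, firm $i$ becomes a monopolist at $A^i$. Thus $\gamma\to\phi(a)>0$, where $\phi(p)=p^{-\theta}(1-\theta+\theta c/p)$. By \eqref{eq:g}, $\delta$ is eventually negative and tends to $0$. At $A^i$, we have $e_i\to\theta$ and $x_i=(D+\theta)/(2\theta)$, while $s_j,x_j\to0$ for $j\neq i$. Since $r(0)=r(1)=0$, it follows that $\Delta/R\to0$ there.

At $B(b_0)$, we have $\Delta=0$ and $\lambda(b_0)=q_i(\varepsilon-2-D)/2>0$. The function $\lambda$ is analytic and nonconstant. Hence, arbitrarily near $b_0$, there is a point $b_1$ with $\lambda'(b_1)\ne0$ and $\lambda(b_1)/\phi(a)=m/N$ for some positive integers $m,N$. For large $H$, we can then choose $b=b(H)\to b_1$ such that
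\begin{equation}\label{eq:balance}
N\lambda(b)=m\,[\gamma+(n-1)\delta].
\end{equation}

Consider the cycle of length $T=nm+N$ that visits each $A^i$ for $m$ periods and $B(b)$ for $N$ periods. It is balanced by \eqref{eq:balance}. By \eqref{eq:gap}, it has $L<\ell$ if we first fix $b_1$ close enough to $b_0$ and then take $H$ large enough.

\emph{Step 2: a rule with memory.} For a $T$-periodic sequence $f$ and $\omega^T=1$, let $\hat f(\omega)=\sum_{t=0}^{T-1}f(t)\omega^{-t}$. The cycle satisfies \eqref{M} if and only if
\begin{equation}\label{eq:fourier}
(\omega-1)\,\hat p_i(\omega)=\hat k_i(\omega)\,\hat g_i(\omega)\qquad\text{for all }i\text{ and }\omega.
\end{equation}
At $\omega=1$, both sides vanish for any value of $\hat k_i(1)$. Let $\chi_i$ be the indicator of the periods spent at $A^i$, and let $\psi_i=\sum_{j\ne i}\chi_j$. For $\omega\ne1$,
\[
\hat g_i=(\gamma+\lambda)\hat\chi_i+(\delta+\lambda)\hat\psi_i,\qquad
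\hat p_i=(a-b)\hat\chi_i+(H-b)\hat\psi_i.
\]
With $z=\delta/\gamma$, equation \eqref{eq:balance} gives
\[
\frac{\delta+\lambda}{\gamma+\lambda}=\frac{m+(N+m(n-1))z}{N+m+m(n-1)z}.
\]
This is a M\"obius function of $z$ with determinant $N(N+mn)\ne0$, and $z$ tends to $0$ through nonzero values. For large $H$, the ratio therefore avoids the finitely many numbers $-\hat\chi_i(\omega)/\hat\psi_i(\omega)$ with $\hat\psi_i(\omega)\ne0$. Then, for $\omega\ne1$, $\hat g_i(\omega)=0$ implies $\hat\psi_i(\omega)=\hat\chi_i(\omega)=0$, and hence $\hat p_i(\omega)=0$.

Define $\hat k_i(\omega)$ by \eqref{eq:fourier} where $\hat g_i(\omega)\ne0$, set it to $0$ at the other $\omega\ne1$, and let $\hat k_i(1)$ be a large positive number. The resulting weights are real by conjugate symmetry. They are positive because $\hat k_i(1)$ contributes $\hat k_i(1)/T$ to each of them.

\emph{Step 3: a rule with periodic coefficients.} Along the cycle, $y_i(t)=\sum_{0\le\tau<t}g_i(p(\tau))$ is periodic. Let $k_i(t)=\eta$ in the periods spent at $A^i$ and $k_i(t)=\eta^2$ otherwise. Put $d_i(t)=p_i(t)-k_i(t)y_i(t)$. Then the cycle is an orbit of \eqref{S}. The Jacobian matrix of the period map in the variable $y$ is the time-ordered product
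\[
\prod_{t=0}^{T-1}\Big(I+\frac{\partial g}{\partial p}(p(t))\operatorname{diag}k(t)\Big)=I+\eta\,mJ+O(\eta^2),
\]
where the $i$th column of $J$ is $\partial g/\partial p_i$ evaluated at $A^i$.

As $H\to\infty$, the off-diagonal entries of $J$ are $O(H^{-\sigma})$, and the diagonal entries tend to
\[
\phi'(a)=\theta a^{-\theta-1}\,[\theta-1-(\theta+1)c/a]<0.
\]
Fix $H$ so large that all eigenvalues of $J$ have negative real parts. For small $\eta>0$, all multipliers of the cycle lie inside the unit circle.

The last assertion follows from Theorem \ref{thm:bound}, because $L_{\min}<1/\varepsilon$ when \eqref{eq:cond} fails.
\end{proof}

Some use of very low prices is unavoidable in a price war. By \eqref{eq:g}, every price below $c\sigma/(\sigma-1)$ is strictly dominated. In particular, this applies to every price below $c(1+1/\sigma)$.

\begin{theorem}\label{thm:undom}
Let the costs be identical. Whether or not \eqref{eq:cond} holds, every fluctuating balanced distribution supported on prices $p_i\ge c(1+1/\sigma)$ satisfies $L>1/\varepsilon$.
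\end{theorem}

\begin{proof}
Let $x^*=(\varepsilon-1)/\varepsilon$. Since $\varepsilon-e_i=(\sigma-\theta)(s_i-1/n)$, equation \eqref{eq:g} gives
\[
c\sum_ig_i-(\varepsilon-1)(cQ-x^*R)
=R\varepsilon\sum_is_i(x_i-x^*)^2+R(\sigma-\theta)\sum_i\Big(s_i-\frac1n\Big)s_ix_i(1-x_i).
\]
We have $s_i=x_i^\beta/\sum_jx_j^\beta$, and $x^{\sigma}(1-x)$ is strictly increasing on $(0,\sigma/(\sigma+1)]$. Hence, on the support, the numbers $s_ix_i(1-x_i)$ are ordered like the shares. By \eqref{eq:cheb}, the right-hand side is positive except at the equilibrium. Averaging gives $c\av Q<x^*\av R$.
\end{proof}

Since $p^*>c(1+1/\sigma)$, Theorem \ref{thm:undom} covers all fluctuations of sufficiently small amplitude around the equilibrium. We now draw the consequences for consumers.

\begin{corollary}\label{cor:welfare}
Let the costs be identical and $L>1/\varepsilon$. Then the averages of the output $Q$, the consumer surplus $CS$, and the welfare $CS+\Pi$ are all strictly below their equilibrium values.
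\end{corollary}

\begin{proof}
We have $\rho(\av Q)/\av Q\ge\av R/\av Q>p^*=\rho(Q^*)/Q^*$, so $\av Q<Q^*$. By \eqref{eq:means}, $\av V<V^*$. The surplus $CS=u(V)-V^{1-1/\theta}$ is strictly increasing and concave in $V$, which gives $\av{CS}<CS^*$. Finally, the average welfare $\av{u(V)}-c\av Q$ is at most $u(\nu\av Q)-c\av Q$. The function $u(\nu Q)-cQ$ has the derivative $\rho(Q)/Q-c>0$ on $(0,Q^*]$ and equals the equilibrium welfare at $Q^*$.
\end{proof}

\subsection{The general case}

If the costs differ, fluctuations may move market shares toward more or less efficient firms. We therefore bound the profit of each firm separately. Let $\varepsilon_i=e(s_i^*)$, and let $w_i=\av{p_iq_i}/\av R$ be the long-run market share of firm $i$.

\begin{theorem}\label{thm:het}
Let the costs be arbitrary, and suppose that
\begin{equation}\label{eq:het}
(\sigma-\theta)(\varepsilon_i-2)^2\le4\theta(\varepsilon_i-1)\qquad\text{for all }i.
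\end{equation}
Then every balanced distribution has the following properties.
\begin{enumerate}
\item For every $i$,
\begin{equation}\label{eq:firm}
\frac{\av{\Pi_i}}{\av R}\ge\frac{\Pi_i^*}{R^*}+\frac{\sigma}{\varepsilon_i^2}\,(w_i-s_i^*).
\end{equation}
In particular, if $\theta=1$, then $\sum_i\varepsilon_i^2\,\av{\Pi_i}\ge\sum_i\varepsilon_i^2\,\Pi_i^*$.
\item Every firm with $w_i\ge s_i^*$ receives an average price $\av{p_iq_i}/\av{q_i}\ge p_i^*$.
\item The price index satisfies $\av{P^{\sigma-\theta}}\ge(P^*)^{\sigma-\theta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$, and take $D=\varepsilon_i-2$ and $s^\circ=s_i^*$ in \eqref{eq:square} and \eqref{eq:r}. Then
\[
h_D(\varepsilon_i)=\frac{(\varepsilon_i-1)^2}{\varepsilon_i},\qquad r(s_i^*)=\frac{4s_i^*(\varepsilon_i-1)}{\varepsilon_i},
\]
and, by \eqref{eq:het},
\[
\frac{r(1)-r(s_i^*)}{1-s_i^*}=\frac{4\theta(\varepsilon_i-1)-(\sigma-\theta)D^2}{\theta\varepsilon_i}\ge0.
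\]
Since $s/e(s)$ is convex, $r$ is concave on $[0,1]$. Therefore, all its chords through $s_i^*$ have nonnegative slopes, which means that $(s-s_i^*)r(s)\ge(s-s_i^*)r(s_i^*)$.

We insert this into \eqref{eq:square} through \eqref{eq:r}, drop the square, and use $c_iq_i=Rs_i-\Pi_i$. The result is
\[
\frac{c_ig_i}{\varepsilon_i-1}+\Pi_i\ge R\Big[\frac{s_i}{\varepsilon_i}+\frac{(\sigma-\theta)s_i^*}{\varepsilon_i^2}(s_i-s_i^*)\Big]
=R\Big[\frac{s_i^*}{\varepsilon_i}+\frac{\sigma}{\varepsilon_i^2}(s_i-s_i^*)\Big].
\]
Averaging proves \eqref{eq:firm}, because $\Pi_i^*/R^*=s_i^*/\varepsilon_i$. The weighted inequality follows from $\sum_iw_i=\sum_is_i^*=1$.

If $w_i\ge s_i^*$, then \eqref{eq:firm} and $\sigma\ge\varepsilon_i$ give $\av{\Pi_i}\ge\av{p_iq_i}/\varepsilon_i$. This is equivalent to the second assertion.

At least one firm has $w_i\ge s_i^*$. Let $\tilde p_i$ be its average price. Jensen's inequality with the weights $q_i$ gives
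\[
\av{P^{\sigma-\theta}}=\av{q_ip_i^\sigma}\ge\av{q_i}\,\tilde p_i^{\,\sigma}=w_i\av R\,\tilde p_i^{\,\beta}\ge s_i^*\av R\,(p_i^*)^\beta=\av R\,(P^*)^\beta.
\]
Write the left-hand side as $Z^{\sigma-\theta}$. By Jensen's inequality again, $\av R=\av{P^{1-\theta}}\ge Z^{1-\theta}$. Hence $Z^\beta\ge(P^*)^\beta$.
\end{proof}

\begin{remark}
If $\theta=2$ and $\sigma\le5$, condition \eqref{eq:het} holds for all $n$ and all costs. If $\theta=1$, it reads $(\varepsilon_i-2)^2\le4(1-s_i^*)$. This means $s_i^*\le2\sqrt2-2$ for $\alpha=1/2$ and $s_i^*\le4\sqrt6-9$ for $\alpha=1/3$. In a duopoly with $\theta=1$ and $s=s_1^*$, the cost ratio is the increasing function
\[
\frac{c_2}{c_1}=\Big(\frac s{1-s}\Big)^{1/\beta}\,\frac{1+1/(\beta(1-s))}{1+1/(\beta s)}.
\]
Thus the two games analyzed in \cite{LL} are covered whenever the larger cost is at most $14$ and $48$ times the smaller one, respectively. Since $\sigma-\theta\le1$ in both games, we then have $\av P\ge P^*$.
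\end{remark}

\begin{remark}
The proofs of Theorems \ref{thm:bound}, \ref{thm:undom}, and \ref{thm:het} need only $\av{g_i}\le0$. Their conclusions therefore also hold for bounded orbits of \eqref{G} truncated from below by any price floors.
\end{remark}

\section{Quantity Competition}

Suppose now that the firms have the same cost $c$ and choose quantities. The inverse demand is $p_i=V^{1/\sigma-1/\theta}q_i^{-1/\sigma}$, so the marginal profit is
\[
\frac{\partial\Pi_i}{\partial q_i}=p_i\,f(s_i)-c,\qquad f(s)=\alpha-\Big(\frac1\theta-\frac1\sigma\Big)s.
\]
The symmetric Cournot equilibrium, marked with the superscript $C$, has the price $p^C=c/f(1/n)$. We define the adjustment rules and the balanced and fluctuating distributions as before, with $q_i$ and $\partial\Pi_i/\partial q_i$ in place of $p_i$ and $g_i$. Lemma \ref{lem:bal} remains valid. The conclusions, however, are reversed, and no threshold appears.

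\begin{theorem}\label{thm:cournot}
In the quantity game with identical costs, every fluctuating balanced distribution satisfies
\[
\av R/\av Q<p^C,\qquad \av\Pi<\Pi^C,\qquad \av Q>Q^C,\qquad \av{CS}>CS^C.
\]
\end{theorem}

\begin{proof}
A firm with a larger share has a lower price. Applying \eqref{eq:cheb} with $a_i=-p_i$ gives $\sum_ip_if(s_i)\ge f(1/n)\sum_ip_i$. The left-hand side has the average $nc$. Together with \eqref{eq:means}, this yields
\begin{equation}\label{eq:cournot}
\nu\av P\le\frac1n\sum_i\av{p_i}\le p^C=\nu P^C.
\end{equation}

Let $F$ be strictly decreasing and strictly convex. Then $\av{F(P)}\ge F(P^C)$. Equality would force $P=P^C$ almost surely, and hence equality throughout \eqref{eq:cournot}. All prices would then equal $p^C$ almost surely, which is excluded. Thus $\av{F(P)}>F(P^C)$.

Both $V=P^{-\theta}$ and $CS$, whose derivative in $P$ is $-P^{-\theta}$, are such functions. Therefore $\av{CS}>CS^C$ and $\nu\av Q\ge\av V>V^C=\nu Q^C$. It follows that $\av R/\av Q\le\rho(\av Q)/\av Q<p^C$. Finally, $\rho$ is concave and $\rho'(Q^C)=f(1)p^C<c$, so
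\[
\av\Pi\le\rho(\av Q)-c\av Q<\rho(Q^C)-cQ^C=\Pi^C.\qedhere
\]
\end{proof}

\section{Influence of the Substitutability Degree}

We return to the fixed budget of \cite{AEP,LL}. For $\theta=1$, we have $\varepsilon=1+\beta(1-1/n)$ and $\varepsilon-2-\sqrt\varepsilon=(\sqrt\varepsilon-2)(\sqrt\varepsilon+1)$. Theorems \ref{thm:bound}, \ref{thm:sharp}, and \ref{thm:cournot} then take the following form.

\begin{corollary}\label{cor:budget}
Let $\theta=1$ and let the costs be identical. Over all bounded orbits of all rules \eqref{M}, or of all rules \eqref{S}, the infimum of the long-run industry profit under price competition is
\[
\frac1\varepsilon\quad\text{if }\alpha\le\frac{3n}{4n-1},\qquad\qquad
\frac{3-\sqrt\varepsilon}{4}\quad\text{if }\alpha>\frac{3n}{4n-1}.
\]
Price wars are possible exactly when $\varepsilon>4$, and long-run industry losses exactly when $\varepsilon>9$. Under quantity competition, the maximum of the long-run industry profit is its equilibrium value $1-\alpha(1-1/n)$.
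\end{corollary}

Table \ref{tab} lists some values for a duopoly. The simulations with identical costs in \cite{LL} display 2-cycles, invariant curves, and chaos for $\alpha\le0.7<6/7$. By Theorem \ref{thm:bound}, no bounded orbit in this range is a price war.

\begin{table}[htbp]
\centering
\caption{Long-run industry profit for $n=2$, $\theta=1$, and identical costs}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}\hline
$\alpha$ & $1/3$ & $1/2$ & $6/7$ & $16/17$ & $30/31$\\ \hline
$\varepsilon$ & $5/4$ & $3/2$ & $4$ & $9$ & $16$\\ \hline
Bertrand equilibrium & $4/5$ & $2/3$ & $1/4$ & $1/9$ & $1/16$\\ \hline
Bertrand infimum & $4/5$ & $2/3$ & $1/4$ & $0$ & $-1/4$\\ \hline
Cournot equilibrium and maximum & $5/6$ & $3/4$ & $4/7$ & $9/17$ & $16/31$\\ \hline
\end{tabular}
\end{table}

The rules in Theorem \ref{thm:sharp} were designed to produce price wars. The next result shows that neither memory nor a calendar is needed when the products are close enough substitutes. Its proof is in the Appendix.

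\begin{proposition}\label{prop:war}
Let $n=2$, $\theta=1$, $c_1=c_2=1$, $k_1=20/\beta$, and $k_2=19.9/\beta$. For all $\alpha$ sufficiently close to $1$, rule \eqref{G} has an asymptotically stable 2-cycle whose average industry profit is less than three quarters of the equilibrium profit.
\end{proposition}

\section{Influence of the Adjustment Speeds}

Finally, we ask how much the firms can gain from instability. At high speeds, rule \eqref{G} may produce negative prices, so we impose a floor at cost. We also add noise, which prevents an orbit from resting at the unstable equilibrium. Consider
\begin{equation}\label{eq:fast}
p_i(t+1)=\max\{c_i,\ p_i(t)+k_ig_i(p(t))+\xi_i(t)\},
\end{equation}
where the $\xi_i(t)$ are independent and uniform on $[-\eta,\eta]$. If $\theta=1$, the supremum of the joint profit of a cartel is $1$.

\begin{theorem}\label{thm:fast}
Let $\theta=1$, and fix any $n$, $\alpha$, $c_1,\dots,c_n$, and $\eta>0$. There are constants $C$ and $\kappa_0$ with the following property. If $\kappa=\min_ik_i\ge\kappa_0$, then from any initial prices $p_i(0)\ge c_i$, the process \eqref{eq:fast} almost surely satisfies
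\[
\liminf_{N\to\infty}\frac1N\sum_{t<N}\Pi(p(t))\ge1-C\kappa^{-1/9}.
\]
\end{theorem}

\begin{proof}
For $\theta=1$, equation \eqref{eq:g} becomes
\[
g_i=\frac{s_i}{p_i^2}(c_i-v_i),\qquad v_i=\beta(p_i-c_i)(1-s_i).
\]
Hence $g_i\ge-\beta/p_i$. Since no price is below cost, $p_i=c_i$ implies $g_i\ge g_0$, where $g_0=\min_ic_i^{-\beta-1}/\sum_jc_j^{-\beta}$. Put $M=\kappa^{1/9}$ and $\delta=\kappa^{-4/9}$. We take $\kappa$ so large that
\[
\delta\le\min\{1,g_0\},\qquad M\ge\max_ic_i,\qquad \delta\kappa\ge4(M+\eta),\qquad n\delta M^2\le\tfrac12\min_ic_i.
\]
Every period with $\min_jp_j\le M$ falls into one of the following three cases for some $i$. We show that each case has upper frequency $O(\kappa^{-1/9})$.

\emph{Case 1: $p_i\le M$ and $g_i\ge\delta$.} The next price of firm $i$ is at least $3\delta k_i/4$. As long as this price is at least $\delta k_i/2$, which exceeds $M$, it falls by at most $2\beta/\delta+\eta$ per period. Two occurrences of this case are thus separated by at least $\delta^2\kappa/(4(2\beta+\eta))$ periods, and $\delta^2\kappa=\kappa^{1/9}$.

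\emph{Case 2: $p_i\le M$ and $g_i\le-\delta$.} The next price of firm $i$ is $c_i$, so Case 1 occurs in the next period.

\emph{Case 3: $p_i=\min_jp_j\le M$ and $|g_i|<\delta$.} Here $s_i\ge1/n$, and therefore
\begin{equation}\label{eq:window}
c_i<p_i\le M,\qquad |v_i-c_i|\le n\delta M^2.
\end{equation}
Fix the prices of the rivals. On $(c_i,M]$, the function $v_i$ is increasing, with $\partial v_i/\partial p_i\ge\beta(1-s_i)\ge v_i/M$. Under \eqref{eq:window}, this derivative is at least $c_i/(2M)$. Thus \eqref{eq:window} confines $p_i$ to an interval of length at most $4n\delta M^3/c_i$.

Condition on $p(0),\dots,p(t-1)$ and on the rivals' shocks $\xi_j(t-1)$. The rivals' prices at time $t$ are then fixed, while $p_i(t)$ has a density of at most $1/(2\eta)$ on $(c_i,\infty)$. Given the past, Case 3 therefore has probability at most $2n\delta M^3/(c_i\eta)$, and $\delta M^3=\kappa^{-1/9}$. By the strong law for bounded martingale differences, its upper frequency almost surely obeys the same bound.

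To finish, note that $\Pi=1-\sum_is_ix_i$ is always nonnegative, and it is at least $1-\max_ic_i/M$ whenever all prices exceed $M$.
\end{proof}

The mechanism is a sharp price increase followed by a slow decline, a pattern resembling the Edgeworth cycles of Maskin and Tirole \cite{MT}. With identical costs, sufficiently fast price setters following \eqref{eq:fast} earn more than the Cournot profit $1-\alpha(1-1/n)$, which reverses the static ranking. The fixed budget matters for this conclusion, since for $\theta>1$ very high prices also destroy revenue.

\section{Concluding Remarks}

For CES oligopolies with identical costs, we found that bounded fluctuations act in opposite directions under the two modes of competition. Under quantity adjustment, they always reduce the industry profit and benefit consumers. Under price adjustment, they raise the average price and harm consumers if $\varepsilon\le2+\sqrt{\theta\varepsilon}$ or if strictly dominated prices are avoided. Beyond this threshold, we determined the exact depth of the worst price war for gradient rules with memory or with periodic coefficients. None of these bounds requires a description of the attractors.

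Two questions remain. The first is the exact threshold for the memoryless rule \eqref{G}. In the duopoly with a fixed budget and identical costs, the infimum of the degrees $\alpha$ that admit a bounded price war lies in $[6/7,1)$. The second is the sharp bound for unequal costs, where we have shown only that condition \eqref{eq:het} is sufficient.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:war}]
Substitute $p_i=1+z_i/\beta$, and let $K=\operatorname{diag}(K_1,K_2)=\operatorname{diag}(20,19.9)$. Rule \eqref{G} becomes
\[
z_i\mapsto z_i+K_i\,s_i\,(1+z_i/\beta)^{-2}\,[1-z_i(1-s_i)],
\]
where $s_i$ is proportional to $(1+z_i/\beta)^{-\beta}$. As $\beta\to\infty$, this map converges in $C^1$ on compact sets to $F(z)=z+KG(z)$, where
\[
G_i=s_i-z_iv,\qquad d=z_1-z_2,\qquad s_1=1-s_2=\frac1{1+\exp d},\qquad v=s_1s_2.
\]
Moreover, $\beta\Pi\to s_1z_1+s_2z_2$ uniformly on compact sets, and $\beta\Pi^*=\beta/\varepsilon\to2$. A cycle whose multipliers lie inside the unit circle persists under small $C^1$ perturbations. It thus suffices to find such a 2-cycle of $F$ on which $s_1z_1+s_2z_2$ has an average below $3/2$.

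With $w=s_2-s_1$, we have
\[
G_1+G_2=1-(z_1+z_2)v,\qquad G_2-G_1=\varphi(d):=1+v\,(d-2-2\exp(-d)),
\]
\[
G'=v\begin{pmatrix}z_1w-2&1-z_1w\\ 1+z_2w&-2-z_2w\end{pmatrix},\qquad \det G'=v^2(3-dw),\qquad \varphi'=v(3-dw).
\]
The solution of $\varphi=1$ is $d_0\approx2.217715$, at which $v\approx0.0885334$ and $w\approx0.803658$. On $[2.21,2.22]$, we have $\varphi'>0.1$.

\emph{Existence.} Let $Y=[-7.7,-7.5]\times[10.1,10.3]$. On $Y$, we have $v\le s_2\le\exp(-17.6)<2.3\cdot10^{-8}$. Hence, for $y\in Y$, all entries of $G(y)-(1,0)$ and of $G'(y)$ are less than $3\cdot10^{-7}$ in absolute value. The equation $G(z)=-G(y)$ is equivalent to
\[
\varphi(d)=G_1(y)-G_2(y),\qquad (z_1+z_2)\,v(d)=1+G_1(y)+G_2(y).
\]
It therefore has a solution $z(y)$, continuous in $y$, with
\[
|d-d_0|<10^{-5},\qquad |z_1-12.4040|<2\cdot10^{-4},\qquad |z_2-10.1863|<2\cdot10^{-4}.
\]
The map $y\mapsto z(y)-KG(y)$ takes values within $10^{-3}$ of $(-7.596,10.186)$ in each coordinate, so it sends $Y$ into itself. By Brouwer's theorem, it has a fixed point $y$. With $z=z(y)$, we obtain $F(y)=z$ and $F(z)=y$.

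The function $s_1z_1+s_2z_2$ is less than $10.41$ at $z$ and less than $-7.59$ at $y$. Its average is thus less than $1.41$.

\emph{Stability.} The above bounds give
\[
G'(z)\approx\begin{pmatrix}0.7055&-0.7940\\ 0.8133&-0.9018\end{pmatrix},\qquad \det G'(z)\approx0.009545,
\]
with errors below $10^{-4}$ in each entry and below $10^{-6}$ in the determinant. Consequently,
\begin{align*}
\operatorname{Tr}F'(z)&=2+\operatorname{Tr}KG'(z)\in(-1.841,-1.831),\\
\det F'(z)&=1+\operatorname{Tr}KG'(z)+398\det G'(z)\in(0.958,0.968),
\end{align*}
and all entries of $F'(z)$ are less than $17$ in absolute value. The entries of $F'(y)-I$ are less than $6\cdot10^{-6}$ in absolute value. Hence $F'(y)F'(z)$ has a trace in $(-1.85,-1.82)$ and a determinant in $(0.95,0.97)$. The Jury conditions $\det<1$ and $|\operatorname{Tr}|<1+\det$ hold, so both multipliers lie inside the unit circle.
\end{proof}

\end{document}
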